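\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\DeclareMathOperator{\vol}{vol}

\title{An Optimal Subspace Search Method on the Moreau-Yosida Regularization for Convex Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many subgradients of a convex function $f$ are needed to search its Moreau-Yosida regularization along a line or, more generally, over $m$ directions at once. The usual approach computes an approximate proximal point at every trial point, so the cost of the search multiplies the cost of the proximal subproblem. We show that the two costs can be added instead. For an $M$-Lipschitz function, regularization parameter $\lambda$, search radius $D$ and small tolerance $\varepsilon$, the deterministic oracle complexity is $\Theta(\lambda M^2/\varepsilon+m\log(MD/\varepsilon))$. For an $L$-smooth function with initial gap at most $LD^2$, it is $\Theta((\sqrt{\lambda L}+m)\log(LD^2/\varepsilon))$. A variant with explicit rank-one updates and $O(mn)$ storage is also additive, with a larger term in $m$. For $m=1$ it yields a step satisfying the inexact Wolfe-type conditions of Jauny and Kumar.
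\end{abstract}

\section{Introduction}

Conjugate gradient (CG) methods can be used to minimize a nondifferentiable convex function $f:\R^n\to\R$ by running them on its Moreau-Yosida regularization (MYR)
\begin{equation}\label{myr}
F(x)=\min_{p\in\R^n}\Big\{f(p)+\frac1{2\lambda}\norm{p-x}^2\Big\},\qquad\lambda>0.
\end{equation}
The minimum is usually computed approximately. A point $p$ is an \emph{$\varepsilon$-proximal point} at $x$ if its value in \eqref{myr} is at most $F(x)+\varepsilon$. An $\varepsilon_k$-proximal point $p_k$ at $x_k$ gives the inexact value and gradient
\begin{equation}\label{inexact}
F^a_k=f(p_k)+\frac1{2\lambda}\norm{p_k-x_k}^2,\qquad \tilde g_k=\frac{x_k-p_k}{\lambda}.
\end{equation}
Fukushima and Qi \cite{fq} used these quantities in a Newton-type method, and Yuan, Wei and Li \cite{ywl} in a CG method. Jauny and Kumar \cite{jk} recently studied the spectral CG iteration
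\begin{equation}\label{scg}
x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k}=-\theta_{k}\tilde g_{k}+\beta_{k-1}d_{k-1},
\end{equation}
in which $\alpha_k$ satisfies the Wolfe-type conditions
\begin{equation}\label{wolfe}
F^a_{k+1}\le F^a_k+\delta\alpha_k\tilde g_k^\top d_k,\qquad
\tilde g_{k+1}^\top d_k\ge\sigma\tilde g_k^\top d_k,\qquad 0<\delta\le\sigma<1.
\end{equation}

The convergence analysis of \eqref{scg} counts outer iterations and takes the proximal points as given. Suppose that $f$ is available only through an \emph{oracle}, each call to which returns a value and a subgradient. In high dimension, a single $\varepsilon$-proximal point of an $M$-Lipschitz function then costs order $\lambda M^2/\varepsilon$ calls in the worst case \cite{ny,nesterov}. A conventional line search pays this price at every trial step. It is therefore natural to ask what the search itself has to cost.

Let $S\subset\R^n$ be a compact convex set of dimension $m\ge1$. An \emph{$\varepsilon$-search} over $S$ is the task of finding $x\in S$ and $p\in\R^n$ with
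\begin{equation}\label{search}
f(p)+\frac1{2\lambda}\norm{p-x}^2\le\min_SF+\varepsilon.
\end{equation}
Then $x$ minimizes $F$ over $S$ to within $\varepsilon$, and $p$ is an $\varepsilon$-proximal point at $x$, as the next iteration requires. The case $m=1$ is a line search. With $m=2$ one optimizes $\alpha_k$, $\theta_k$ and $\beta_{k-1}$ together, as in the memory gradient method of Miele and Cantrell \cite{mc}. Larger $m$ gives subspace methods such as that of Narkiss and Zibulevsky \cite{nz}.

The closest earlier results concern convex problems with one small and one large block of variables. Gladin, Alkousa and Gasnikov \cite{gag} run a cutting-plane method on the small block and an accelerated method on the large one. For \eqref{search} with $L$-smooth $f$, this nesting uses order $m\sqrt{1+\lambda L}$ calls, up to logarithms. The same construction for Lipschitz $f$ uses order $m\lambda M^2/\varepsilon$ calls, up to logarithms. Kovalev, Gasnikov and Malinovsky \cite{kgm} separate the costs of two blocks, but need smoothness and strong convexity in both. For quadratics, the deflated CG method of Nicolaides \cite{nicolaides} eliminates a known subspace with $m$ additional matrix-vector products. Rodomanov and Nesterov \cite{rn} combine the subgradient and ellipsoid methods, obtaining the better of their two rates for the full space. Recently, Loginov et al.\ \cite{loginov} combined deep cuts, Steiner points and the MYR for the different problem of optimization with mismatched geometry.

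To our knowledge, no earlier bound for \eqref{search} is additive in the two costs for general convex $f$. We obtain one by cutting in the variables $x$ and $p-x$ simultaneously, without solving a proximal subproblem at any trial point. The cuts pass through barycenters of a measure that is uniform in $x$ and Gaussian in $p-x$. The ingredients have precedents. Cutting through a barycenter is due to Levin \cite{levin} and Newman \cite{newman}. Barycenters of log-concave priors and Gaussian perturbations of a solution with a margin are used in learning theory \cite{gnt,lst}. Our way of generating cuts adapts the accelerated level method of Lan \cite{lan}, with nonsmoothness treated as in \cite{dgn}.

The results are the following.
\begin{enumerate}
\item[(i)] We give a method whose number of calls is the cost of one proximal subproblem plus $m$ times a logarithm, up to an absolute constant (Theorem \ref{thm:main}). It covers Lipschitz functions, smooth functions and their sums. It applies to general two-block problems, with no smoothness or strong convexity in the small block.
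\item[(ii)] We give an explicit additive method with $O(mn)$ storage and work per step (Theorem \ref{thm:lm}), and use it to compute a step satisfying \eqref{wolfe} (Proposition \ref{prop:wolfe}).
\item[(iii)] We prove that the bound in (i) is optimal in both the Lipschitz and the smooth case (Theorem \ref{thm:tight}). By contrast, computing $\varepsilon$-proximal points at $J$ equally spaced trial steps can require order $J\lambda M^2/\varepsilon$ calls, however much information the subproblems share (Proposition \ref{prop:trial}).
\end{enumerate}

Section \ref{sec:prelim} reformulates the search and lists the tools. Section \ref{sec:method} presents the methods and their analysis. Section \ref{sec:lower} contains the lower bounds.

\section{Preliminaries}\label{sec:prelim}

Write $S=\{x_0+Eu:u\in U\}$, where $E\in\R^{n\times m}$ has orthonormal columns and $U\subset\R^m$ is compact and convex with nonempty interior. With $x=x_0+Eu$ and $p=x+y$, an $\varepsilon$-search amounts to solving
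\begin{equation}\label{P}
\Psi^*=\min_{u\in U,\ y\in\R^n}\Psi(u,y),\qquad \Psi(u,y)=\phi(u,y)+\frac1{2\lambda}\norm y^2,
\end{equation}
to accuracy $\varepsilon$, where $\phi(u,y)=f(x_0+Eu+y)$. One call for $f$ gives a value and a subgradient of $\Psi$. In what follows, $\phi$ may be any finite convex function on $\R^m\times\R^n$. We call $z=(u,y)$ feasible if $u\in U$, write $\vol$ for Lebesgue measure on $\R^m$, and put
\[
\Pi(v)=\{u\in U:\ \Psi(u,y)\le v\text{ for some }y\}.
\]

We use three known facts. Here $\gamma$ is the Gaussian measure $N(0,s^2I)$ on $\R^n$.
\begin{enumerate}
\item[(i)] If a finite nonzero measure has a log-concave density, then each half-space whose boundary passes through its barycenter carries between $1/e$ and $1-1/e$ of its mass. This is Gr\"unbaum's inequality for log-concave measures \cite[Lemma 5.12]{lv}.
\item[(ii)] If $K_t=\{\xi:|b_t^\top\xi|\le r_t\}$ for $t=1,\dots,N$, then $\gamma(\bigcap_tK_t)\ge\prod_t\gamma(K_t)$. This is \v Sid\'ak's inequality \cite{sidak}.
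\item[(iii)] If $K=-K$ is measurable, then
\[
\gamma(y+K)=e^{-\norm y^2/(2s^2)}\int_K\cosh(y^\top\xi/s^2)\,d\gamma(\xi)\ge e^{-\norm y^2/(2s^2)}\gamma(K).
\]
\end{enumerate}

The following proposition bounds the sublevel sets of $\Psi$ from above in $y$ and from below in $u$.

\begin{proposition}\label{prop:basic}
Problem \eqref{P} has a minimizer $z^*=(u^*,y^*)$, and the following hold.
\begin{enumerate}
\item[(a)] If $z=(u,y)$ and $\bar z=(\bar u,\bar y)$ are feasible and $\Psi(z)\le\Psi(\bar z)\le\Psi^*+\Delta$, then $\norm{y-\bar y}\le\sqrt{8\lambda\Delta}$.
\item[(b)] If $\Psi(u,0)\le\Psi^*+\Omega$ for all $u\in U$ and $0<\eta\le\Omega$, then $\vol\Pi(\Psi^*+\eta)\ge(\eta/\Omega)^m\vol U$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\phi$ has an affine minorant, $\Psi$ is coercive on $U\times\R^n$, so a minimizer exists. For feasible $z$ and $0<t<1$,
\[
\Psi^*\le\Psi((1-t)z^*+tz)\le(1-t)\Psi^*+t\Psi(z)-\frac{t(1-t)}{2\lambda}\norm{y-y^*}^2 .
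\]
Letting $t\downarrow0$ gives $\norm{y-y^*}^2\le2\lambda(\Psi(z)-\Psi^*)$. Applying this to $z$ and $\bar z$ proves (a). For (b), take $t=\eta/\Omega$ and $z=(u,0)$. Convexity gives $(1-t)u^*+tU\subseteq\Pi(\Psi^*+\eta)$.
\end{proof}

All constants implied by $O(\cdot)$ and $\Theta(\cdot)$ below are absolute.

\section{The Proposed Method}\label{sec:method}

The method works in rounds. A round starts from a feasible point $\bar z=(\bar u,\bar y)$ with value $\bar v=\Psi(\bar z)$, a number $\Delta>0$ with $\bar v\le\Psi^*+\Delta$, and a compact convex set $A\subseteq U$ that localizes $u$. Given the constants $L,M\ge0$ of Assumption \ref{ass:reg} below, the round uses the parameters
\begin{equation}\label{par}
\tau=\frac1{\sqrt{1+\lambda L}},\qquad \Lambda=L+\frac1\lambda+\frac{32M^2}{\tau\Delta},\qquad R=\sqrt{8\lambda\Delta},\qquad\rho=\sqrt{\frac{\Delta}{4\tau\Lambda}} .
\end{equation}
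Its cost is governed by
\begin{equation}\label{q}
q=q(\Delta)=\frac{R^2}{\rho^2}=32\sqrt{1+\lambda L}+\frac{1024\lambda M^2}{\Delta}.
\end{equation}
We describe how a cut is produced at a given center, then how the centers are chosen.

\subsection{The cutting planes}

During a round we keep a point $\tilde z$, initially equal to $\bar z$. To \emph{probe} a feasible center $c$, compute
\begin{equation}\label{probe}
w=(1-\tau)\tilde z+\tau c,\qquad(a,b)\in\partial\Psi(w)\subset\R^m\times\R^n,\qquad w^+=w-(0,b/\Lambda),
\end{equation}
together with $\Psi(w)$ and $\Psi(w^+)$. This takes two calls. If $(a,b)=0$, then $w$ solves \eqref{P} and the whole method stops, so we assume $(a,b)\ne0$. If
\begin{equation}\label{null}
\Psi(w^+)>\Psi(\tilde z)-\frac{\tau\Delta}{16},
\end{equation}
the probe returns the cut
\[
\ell(z)=\Psi(w)+(a,b)^\top(z-w).
\]
Otherwise we set $\tilde z=w^+$. If now $\Psi(\tilde z)\le\bar v-\Delta/4$, the round \emph{ends by descent}. If not, we repeat \eqref{probe} with the same $c$.

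\subsection{The centers}

Let $\mu$ be the product of Lebesgue measure on $A$ and the Gaussian measure $N(\bar y,\tfrac14\rho^2I)$ on $\R^n$. Starting from $P_0=\R^m\times\R^n$, define
\begin{equation}\label{centers}
c_t=\frac1{\mu(P_{t-1})}\int_{P_{t-1}}z\,d\mu(z),\qquad P_t=\{z\in P_{t-1}:(a_t,b_t)^\top(z-c_t)\le0\},
\end{equation}
where $(a_t,b_t)$ is the gradient of the cut $\ell_t$ returned by probing $c_t$. If $\vol A>0$, fact (i) shows that each $\mu(P_t)$ is positive. Each $c_t$ is feasible because $A$ is convex.

\subsection{The algorithm}

A round reduces either the gap bound $\Delta$ or the set $A$.

\begin{algorithm}[H]
\caption{Subspace Search on the Moreau-Yosida Regularization}\label{algo}
\begin{algorithmic}[1]
\Statex \textbf{Initialization:} Given $L$, $M$, $\Omega$, $\varepsilon$ and $u_0\in U$, set $\bar z=(u_0,0)$, $\Delta=\Omega$, $A=U$.
\Statex \textbf{Step 1.} If $\Delta\le\varepsilon$ or $\vol A<(\varepsilon/\Omega)^m\vol U$, return $\bar z$.
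\Statex \textbf{Step 2.} Start a round with $N=\lceil8(q+m)\rceil$, and probe the centers $c_1,\dots,c_N$ of \eqref{centers}. If the round ends by descent, set $\bar z\leftarrow\tilde z$, $\Delta\leftarrow\frac34\Delta$ and go to Step 1.
\Statex \textbf{Step 3.} Put $\widehat\Psi=\max_{t\le N}\ell_t$ and $Z=A\times\{y:\norm{y-\bar y}\le R\}$. If $\min_Z\widehat\Psi\ge\bar v-\frac34\Delta$, set $\Delta\leftarrow\frac34\Delta$ and go to Step 1.
\Statex \textbf{Step 4.} Replace $A$ by $A^+=\{u:(u,y)\in Z\text{ and }\widehat\Psi(u,y)\le\bar v\text{ for some }y\}$ and go to Step 1.
\end{algorithmic}
\end{algorithm}

\begin{remark}
As with the classical center-of-gravity method, only the oracle calls of Algorithm \ref{algo} are counted. Section \ref{sec:lm} removes the barycenters, the volumes and the stored cuts.
\end{remark}

\subsection{Complexity properties}

We make two assumptions. The first restricts only the dependence of $\phi$ on $y$, and the second fixes the scale of the problem.

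\begin{assumption}\label{ass:reg}
For all $u\in U$, $y,h\in\R^n$ and $(\phi'_u,\phi'_y)\in\partial\phi(u,y)$,
\[
\phi(u,y+h)\le\phi(u,y)+h^\top\phi'_y+\frac L2\norm h^2+2M\norm h .
\]
\end{assumption}

\begin{assumption}\label{ass:gap}
$\Psi(u,0)\le\Psi^*+\Omega$ for all $u\in U$, and $0<\varepsilon\le\Omega/2$.
\end{assumption}

For the search problem, Assumption \ref{ass:reg} holds when $f$ is the sum of a convex function with $L$-Lipschitz gradient and an $M$-Lipschitz convex function.

The first lemma shows that each cut has a margin proportional to its $y$-component. The size of its $u$-component plays no role.

\begin{lemma}\label{lem:cut}
Under Assumption \ref{ass:reg}, a cut returned by probing $c$ satisfies $\ell\le\Psi$ and
\begin{equation}\label{margin}
\ell(c)\ge\bar v-\frac\Delta2+\rho\norm b .
\end{equation}
A round with at most $N$ probes makes at most $2N+q$ calls.
\end{lemma}

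\begin{proof}
The bound $\ell\le\Psi$ is the subgradient inequality. Since $2M\norm h\le\frac{16M^2}{\tau\Delta}\norm h^2+\frac{\tau\Delta}{16}$, Assumption \ref{ass:reg} gives
\[
\Psi(w+(0,h))\le\Psi(w)+b^\top h+\frac\Lambda2\norm h^2+\frac{\tau\Delta}{16}.
\]
Taking $h=-b/\Lambda$ and using \eqref{null}, we obtain
\[
\Psi(w)>\Psi(\tilde z)+\frac{\norm b^2}{2\Lambda}-\frac{\tau\Delta}8 .
\]
On the other hand, $\Psi(w)=\ell(w)\le(1-\tau)\Psi(\tilde z)+\tau\ell(c)$. The round has not ended, so $\Psi(\tilde z)>\bar v-\Delta/4$. Therefore
\[
\ell(c)>\Psi(\tilde z)-\frac\Delta8+\frac{\norm b^2}{2\tau\Lambda}>\bar v-\frac\Delta2+\Big(\frac\Delta8+\frac{\norm b^2}{2\tau\Lambda}\Big).
\]
The bracket is at least $\rho\norm b$ by the arithmetic-geometric mean inequality, which proves \eqref{margin}.

Each pass through \eqref{probe} that returns no cut lowers $\Psi(\tilde z)$ by at least $\tau\Delta/16$. A round has at most $\lceil4/\tau\rceil$ such passes, and they use at most $10/\tau\le q$ calls.
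\end{proof}

For any centers $c_t$ and nonzero vectors $(a_t,b_t)$, $1\le t\le N$, say that $z=(u,y)$ \emph{survives} if
\begin{equation}\label{survive}
u\in A,\qquad\norm{y-\bar y}\le R,\qquad(a_t,b_t)^\top(c_t-z)\ge\rho\norm{b_t}\quad\text{for all }t.
\end{equation}
Let $A'$ be the compact convex set of $u$-components of the surviving points. The next estimate is the source of additivity: the large block costs a single factor $e^{2q}$, however many cuts are made.

\begin{lemma}\label{lem:gauss}
For the centers \eqref{centers},
\[
\vol A'\le e^{2q}(2/3)^N\vol A .
\]
\end{lemma}

\begin{proof}
The restriction of $\mu$ to $P_{t-1}$ has a log-concave density. Hence fact (i) gives
\begin{equation}\label{upper}
\mu(P_N)\le(1-1/e)^N\vol A .
\end{equation}
Let $\gamma=N(0,\frac14\rho^2I)$ and
\[
K=\{\xi\in\R^n:|b_t^\top\xi|\le\rho\norm{b_t}\text{ for all }t\}.
\]
A standard normal variable lies in $[-2,2]$ with probability greater than $0.95$, so $\gamma(K)\ge0.95^N$ by fact (ii).

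Fix $u\in A'$ and choose $y$ such that $(u,y)$ survives. By \eqref{survive}, $(u,y+\xi)\in P_N$ for every $\xi\in K$. By fact (iii), the section of $P_N$ over $u$ has $N(\bar y,\frac14\rho^2I)$-measure at least
\[
\gamma(y-\bar y+K)\ge e^{-2R^2/\rho^2}\gamma(K)\ge e^{-2q}\,0.95^N .
\]
Fubini's theorem gives $\mu(P_N)\ge e^{-2q}\,0.95^N\vol A'$. Comparing with \eqref{upper} and using $(1-1/e)/0.95<2/3$ finishes the proof.
\end{proof}

These two lemmas give the main upper bound.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:reg} and \ref{ass:gap}, Algorithm \ref{algo} returns a feasible point of value at most $\Psi^*+\varepsilon$ after
\begin{equation}\label{main}
O\Big(\frac{\lambda M^2}{\varepsilon}+\big(\sqrt{\lambda L}+m\big)\log\frac\Omega\varepsilon\Big)
\end{equation}
oracle calls.
\end{theorem}

\begin{proof}
We first check that, at every visit to Step 1,
\begin{equation}\label{inv}
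\bar v\le\Psi^*+\Delta\qquad\text{and}\qquad\Pi(\bar v)\subseteq A .
\end{equation}
This holds initially. Suppose it holds at the start of a round. An exit in Step 2 lowers $\bar v$ by at least $\Delta/4$, so it preserves \eqref{inv}. By Proposition \ref{prop:basic}(a), $Z$ contains every feasible point of value at most $\bar v$, including $z^*$. Since $\widehat\Psi\le\Psi$, it follows that $\min_Z\widehat\Psi\le\Psi^*$ and $\Pi(\bar v)\subseteq A^+$. Thus Steps 3 and 4 also preserve \eqref{inv}. The set $A^+$ is compact and convex, being a projection of such a set. By \eqref{inv} and Proposition \ref{prop:basic}(b), either stopping test implies $\bar v\le\Psi^*+\varepsilon$.

Next, suppose that a round reaches Step 4. Then some $\hat z=(\hat u,\hat y)\in Z$ has $\widehat\Psi(\hat z)<\bar v-\frac34\Delta$. If $z\in Z$ and $\widehat\Psi(z)\le\bar v$, the point $z'=\frac13z+\frac23\hat z$ lies in $Z$ and satisfies $\ell_t(z')\le\bar v-\Delta/2$ for all $t$. By \eqref{margin}, $z'$ survives. Hence $\frac13A^++\frac23\hat u\subseteq A'$. Lemma \ref{lem:gauss} and $8\log\frac32>3$ give
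\begin{equation}\label{shrink}
\vol A^+\le3^me^{2q}(2/3)^{8(q+m)}\vol A\le e^{-(q+m)}\vol A .
\end{equation}

It remains to count the calls. By Lemma \ref{lem:cut}, a round costs $O(q+m)$. The values of $\Delta$ used in rounds are among the numbers $\Delta_j=(3/4)^j\Omega$ that exceed $\varepsilon$. There are $O(\log(\Omega/\varepsilon))$ of these, and their reciprocals sum to at most $4/\varepsilon$. By \eqref{q}, the sum $\sum_j(q(\Delta_j)+m)$ is bounded by \eqref{main}. This accounts for the rounds ending in Step 2 or 3, since there is at most one for each $j$. It also bounds the cost of the last round ending in Step 4. For all other rounds ending in Step 4, \eqref{shrink} and the volume test in Step 1 show that the numbers $q+m$ sum to at most $m\log(\Omega/\varepsilon)$.
\end{proof}

\begin{remark}
For Lipschitz $f$, up to $\lambda M^2/(\varepsilon\log(\Omega/\varepsilon))$ directions can thus be searched for a constant multiple of the worst-case cost of one proximal point. Two differences from \cite{gag} should be noted. That paper counts the derivatives in the two blocks separately, whereas a call for $f$ supplies both. It also requires strong convexity in $y$ only for each fixed $u$, which is weaker than the form \eqref{P}. We make no claim under that weaker hypothesis.
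\end{remark}

\subsection{A limited-memory variant}\label{sec:lm}

Low storage is a main reason for using CG methods, so we now replace \eqref{centers} by an explicit update. It is an ellipsoid update \cite{ny} in which the curvature gained in $y$ for fixed $u$ is discarded after every step.

Let $U$ be a Euclidean ball and take $A=U$. Translate and rescale $u$ so that $U$ is the unit ball, replace $y$ by $(y-\bar y)/\rho$, and transform the vectors $(a_t,b_t)$ accordingly. Conditions \eqref{survive} become
\[
\norm u\le1,\qquad\norm y^2\le q,\qquad(a_t,b_t)^\top(c_t-z)\ge\norm{b_t}.
\]
Fix an integer $N\ge16q$ and put $\vartheta=1/(2\sqrt N)$. The state consists of the center $c=(c^u,c^y)$, a positive definite $H\in\R^{m\times m}$ and a matrix $B\in\R^{n\times m}$. Initially $c=0$, $H=\frac N{16}I$ and $B=0$. Given a nonzero vector $(a,b)$ at the current center, multiply it by a positive number so that
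\[
\tilde a^\top H^{-1}\tilde a+\norm b^2=1,\qquad\text{where }\tilde a=a+B^\top b .
\]
With $\vartheta'=\vartheta/(1+\vartheta\norm b^2)$, the next state is
\begin{equation}\label{update}
c_+=c-\frac{(H^{-1}\tilde a,\ b+BH^{-1}\tilde a)}{2(1+\vartheta)},\qquad H_+=H+\vartheta'\tilde a\tilde a^\top,\qquad B_+=B-\vartheta'b\tilde a^\top .
\end{equation}
The following lemma takes the place of Lemma \ref{lem:gauss}.

\begin{lemma}\label{lem:ell}
After $N$ updates \eqref{update}, $\vol A'\le4^me^{-\sqrt N/32}\vol U$.
\end{lemma}

\begin{proof}
For a given state and $z=(u,y)$, write
\[
\xi=u-c^u,\qquad\zeta=y-c^y-B\xi,\qquad Q(z)=\xi^\top H\xi+\norm\zeta^2 .
\]
Let $Q_t$ be this function after $t$ updates, and let the $b_i$ be normalized as above. We claim that every surviving $z$ satisfies
\begin{equation}\label{ellinv}
Q_t(z)\le\frac N8+\sum_{i=1}^t\Big(\frac14-\frac{\norm{b_i}}2\Big),\qquad0\le t\le N .
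\end{equation}
The right side is at most $N$. The case $t=0$ holds because $N/16+q\le N/8$.

For the induction step, put $s(z)=(a,b)^\top(c-z)=-(\tilde a^\top\xi+b^\top\zeta)$. For a surviving point, the Cauchy-Schwarz inequality gives $\norm b\le s\le\sqrt{Q(z)}\le\sqrt N$. Hence $\vartheta s^2\le s/2$, and
\begin{equation}\label{G}
G(z):=Q(z)+\vartheta s(z)^2-s(z)\le Q(z)-\frac{\norm b}2 .
\end{equation}
The quadratic $G$ is minimized at $(\xi,\zeta)=-(H^{-1}\tilde a,b)/(2+2\vartheta)$, that is, at $c_+$. Its minimum is $-1/(4+4\vartheta)\ge-1/4$. Its homogeneous quadratic part satisfies the identity
\[
\xi^\top H\xi+\norm\zeta^2+\vartheta(\tilde a^\top\xi+b^\top\zeta)^2=\xi^\top H_+\xi+\norm{\zeta_+}^2+\vartheta(b^\top\zeta_+)^2,
\]
where $\zeta_+=\zeta+\vartheta'(\tilde a^\top\xi)b=\zeta+(B-B_+)\xi$. Expanding $G$ about $c_+$ and dropping the last square, we get $G\ge Q_+-1/4$ everywhere. Together with \eqref{G}, this proves \eqref{ellinv}.

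If no point survives, there is nothing to prove. Otherwise \eqref{ellinv} and $Q_N\ge0$ give $\sum_i(1-\norm{b_i})\ge N/4$. Each update satisfies
\[
\log\frac{\det H_+}{\det H}=\log\frac{1+\vartheta}{1+\vartheta\norm b^2}\ge\frac{\vartheta(1-\norm b^2)}{1+\vartheta}\ge\frac\vartheta2(1-\norm b).
\]
So the final matrix has $\det H\ge(N/16)^me^{\sqrt N/16}$. By \eqref{ellinv}, $A'$ lies in the final ellipsoid $\{\xi^\top H\xi\le N\}$, whose volume is $N^{m/2}(\det H)^{-1/2}\vol U$.
\end{proof}

The limited-memory method starts from $\bar z=(u_0,0)$ and $\Delta=\Omega$. While $\Delta>\varepsilon$, it runs a round with the centers \eqref{update} and
\begin{equation}\label{Nlm}
N=\Big\lceil16q+\Big(32m\log\frac{32\Omega}\Delta\Big)^2\Big\rceil .
\end{equation}
Feasible centers are probed. At an infeasible center it uses $(a,b)=(c^u,0)$, in the rescaled variables, and makes no call. After each round it sets $\bar z\leftarrow\tilde z$ and $\Delta\leftarrow\frac34\Delta$.

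\begin{theorem}\label{thm:lm}
Let $U$ be a Euclidean ball. Under Assumptions \ref{ass:reg} and \ref{ass:gap}, the limited-memory method returns a feasible point of value at most $\Psi^*+\varepsilon$ after
\[
O\Big(\frac{\lambda M^2}\varepsilon+\sqrt{\lambda L}\,\log\frac\Omega\varepsilon+m^2\log^3\frac\Omega\varepsilon\Big)
\]
calls and updates. It needs $O(m(m+n))$ storage, and as many arithmetic operations per call or update.
\end{theorem}

\begin{proof}
We show that $\bar v\le\Psi^*+\Delta$ is preserved. This is clear when a round ends by descent. Otherwise, consider a feasible $z$ with $\Psi(z)\le\bar v-\Delta/2$. It satisfies \eqref{survive} at the feasible centers by Proposition \ref{prop:basic}(a) and Lemma \ref{lem:cut}. At the infeasible centers, $(c^u)^\top(c^u-u)\ge0$ because $\norm u\le1<\norm{c^u}$. Thus $z$ survives. Lemma \ref{lem:ell} and \eqref{Nlm} give
\[
\vol\Pi(\bar v-\Delta/2)\le\Big(\frac{\Delta}{8\Omega}\Big)^m\vol U .
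\]
Proposition \ref{prop:basic}(b) with $\eta=\Delta/4$ then implies $\bar v-\Delta/2<\Psi^*+\Delta/4$. Hence $\Psi(\tilde z)\le\bar v<\Psi^*+\frac34\Delta$.

Summing $2N+q$ over the $O(\log(\Omega/\varepsilon))$ rounds, as in Theorem \ref{thm:main}, gives the count. No past cuts are stored, and $H^{-1}$ is maintained by the Sherman-Morrison formula.
\end{proof}

\subsection{Wolfe-type line search}

A minimizer of $F$ along a line need not satisfy the first condition in \eqref{wolfe}. Adding a linear term to the search corrects this.

\begin{proposition}\label{prop:wolfe}
Let $f$ be $M$-Lipschitz and convex with a known lower bound $\underline f$. Let $p_k$ be an $\varepsilon_k$-proximal point at $x_k$, and suppose that $\chi=-\tilde g_k^\top d_k/\norm{d_k}>0$ and
\begin{equation}\label{tol}
\varepsilon_k+\varepsilon_{k+1}<\tfrac12\lambda(1-\delta)^2\chi^2 .
\end{equation}
Put $D=(F_k^a-\underline f)/(\delta\chi)$ and $\Omega=(M+\delta\chi)D+\frac12\lambda M^2+2\varepsilon_{k+1}$. Then a step $\alpha_k>0$ and an $\varepsilon_{k+1}$-proximal point at $x_k+\alpha_kd_k$ satisfying \eqref{wolfe} can be found with
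\[
O\big(\lambda M^2/\varepsilon_{k+1}+\log(\Omega/\varepsilon_{k+1})\big)
\]
calls. With $O(n)$ storage, the same holds with the logarithm cubed.
\end{proposition}

\begin{proof}
Let $d=d_k/\norm{d_k}$, $U=[0,D]$ and $\phi(u,y)=f(x_k+ud+y)+\delta\chi u$. Since $F$ is $M$-Lipschitz and $f\le F+\frac12\lambda M^2$, both assumptions hold with $L=0$. Theorem \ref{thm:main} or \ref{thm:lm} gives an $\varepsilon_{k+1}$-solution $(\hat u,\hat y)$ of \eqref{P}. Set $p_{k+1}=x_k+\hat ud+\hat y$, and let $u^+$ minimize the explicit quadratic
\[
\Gamma(u)=f(p_{k+1})+\frac1{2\lambda}\norm{p_{k+1}-x_k-ud}^2+\delta\chi u
\]
over $[0,D]$. Take $\alpha_k=u^+/\norm{d_k}$. Then
\[
\Gamma(u^+)\le\Psi^*+\varepsilon_{k+1}\le F(x_{k+1})+\delta\chi u^++\varepsilon_{k+1},
\]
so $p_{k+1}$ is an $\varepsilon_{k+1}$-proximal point at $x_{k+1}$.

At $u=\lambda(1-\delta)\chi$ and $y=p_k-x_k-ud$, the value of $\Psi$ is $F^a_k-\frac12\lambda(1-\delta)^2\chi^2$. This $u$ lies in $U$ because $\Psi(u,y)\ge\underline f+\delta\chi u$. By \eqref{tol}, it follows that $\Gamma(u^+)<F^a_k-\varepsilon_k$, which implies the first condition in \eqref{wolfe}.

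Finally, $\Gamma(0)\ge F(x_k)\ge F^a_k-\varepsilon_k$ and $\Gamma(D)\ge F_k^a$. Therefore $0<u^+<D$ and $\Gamma'(u^+)=0$. This says that $\tilde g_{k+1}^\top d_k=\delta\tilde g_k^\top d_k\ge\sigma\tilde g_k^\top d_k$.
\end{proof}

\begin{remark}
In \cite{jk}, Lemma 3.1 bounds $\chi$ below by a positive multiple of $\norm{d_k}$, and the tolerances satisfy $\varepsilon_{k+1}<\varepsilon_k=o(\norm{d_k}^2)$. Thus \eqref{tol} holds there for all large $k$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

We now show that every term in \eqref{main} is needed. The constructions are variants of the resisting oracles of Nemirovski and Yudin \cite{ny} and Nesterov \cite{nesterov}, with local smoothing as in Guzm\'an and Nemirovski \cite{gn}. We give the details because both the queries and the output $p$ may lie outside $S$.

\begin{lemma}\label{lem:hide}
Fix a subspace $V\subset\R^n$, affine functions $\ell_1,\dots,\ell_K$ and $\nu>0$. Suppose that a deterministic method makes fewer than $K$ calls and returns $J$ points, and that $n\ge\dim V+2K+J$. Then there are orthonormal vectors $v_i\perp V$ and an oracle for
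\[
f(z)=\max_{i\le K}\{\ell_i(z)+\nu v_i^\top z\}
\]
such that some $v_i$ is orthogonal to all the returned points.
\end{lemma}

\begin{proof}
At a query $z$, evaluate the maximum with $v_i^\top z=0$ for every vector not yet fixed, and take the least maximizing index $i$. If $v_i$ is not fixed, fix it orthogonal to $V$, to the fixed vectors and to all queries so far, including $z$. Return the value and gradient of piece $i$. When the method stops, at least one vector is still free. Fix the free vectors in the same way, and orthogonal also to the returned points. All the answers are correct for the resulting $f$.
\end{proof}

The second construction concerns the search directions alone.

\begin{lemma}\label{lem:cube}
Let $D,\nu>0$, let $J\ge1$ be an integer, and put $\eta=4^{-J-1}Dm^{-3/2}$. To every sequence $z_1,\dots,z_{mJ}\in\R^m$ one can assign a $\nu$-Lipschitz convex function $h\ge0$, vanishing at a point of norm at most $D$, with the following property. On the closed ball of radius $\eta/2$ about $z_k$, the function $h$ is determined by $z_1,\dots,z_k$ and satisfies $h\ge8\nu Dm^{-1/2}40^{-J}$.
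\end{lemma}

\begin{proof}
Split the sequence into blocks $j=0,\dots,J-1$ of length $m$. Put $r_j=4^{-j}D/(2\sqrt m)$, so that $m\eta\le r_j/8$ for these $j$, and put $c_0=0$. Let $z$ be the $t$-th point of block $j$. Among the signed coordinate vectors whose coordinate has not yet been used in this block, choose $e_{jt}$ to maximize $e_{jt}^\top(z-c_j)$. Define $c_{j+1}=c_j-r_j\sum_te_{jt}$ and
\begin{align*}
h_j(z)&=\max\Big\{\norm{z-c_j}_\infty-2r_j,\ \max_{t\le m}\big[e_{jt}^\top(z-c_j)+(m-t)\eta\big]\Big\},\\
h(z)&=\nu\max\Big\{0,\ \max_{j<J}10^{-j}\big(h_j(z)+\tfrac12r_j\big)\Big\}.
\end{align*}
Each $h_j$ is convex and $1$-Lipschitz for $\norm\cdot_\infty$. Moreover, $\norm{c_i-c_j}_\infty\le\frac43r_j$ for $i\ge j$. Hence $\norm{c_J}\le D$ and
\[
h_j(c_J)\le h_j(c_{j+1})+\tfrac13r_j\le-\tfrac78r_j+\tfrac13r_j<-\tfrac12r_j ,
\]
so $h(c_J)=0$.

At the $t$-th point of block $j$, the $t$-th affine term of $h_j$ is nonnegative and exceeds each later one by at least $\eta$. On the ball of radius $\eta/2$ about that point, the later terms of $h_j$ can therefore be omitted, and $h_j\ge-r_j/16$. On the same ball, for $i>j$,
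\[
h_i(z)+\tfrac12r_i\le\norm{z-c_i}_\infty+\tfrac14r_j\le h_j(z)+4r_j\le9\big(h_j(z)+\tfrac12r_j\big).
\]
Thus the later blocks can be omitted too. Finally, $h\ge\frac7{16}\nu10^{-j}r_j\ge8\nu Dm^{-1/2}40^{-J}$ on this ball.
\end{proof}

Let $S$ be the ball of radius $D$ about the origin in an $m$-dimensional subspace $V$. For a class of convex functions, let $\mathcal N$ be the least number of calls with which a deterministic method can perform an $\varepsilon$-search over $S$, in the worst case over $n\ge m$, the function and the oracle.

\begin{theorem}\label{thm:tight}
There is an absolute constant $C$ such that the following hold for all $\lambda>0$ and $m\ge1$.
\begin{enumerate}
\item[(a)] For $M$-Lipschitz functions and $\varepsilon\le MD/(Cm)$,
\[
\mathcal N=\Theta\Big(\frac{\lambda M^2}\varepsilon+m\log\frac{MD}\varepsilon\Big).
\]
\item[(b)] For functions with $L$-Lipschitz gradient and $f\le\min_SF+LD^2$ on $S$, and $\varepsilon\le LD^2/(Cm^4)$,
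\[
\mathcal N=\Theta\Big(\big(\sqrt{\lambda L}+m\big)\log\frac{LD^2}\varepsilon\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $X=MD/\varepsilon\ge Cm$ and $T=\lambda M^2/\varepsilon$. Theorem \ref{thm:main} applies with $L=0$ and $\Omega=2MD+\frac12\lambda M^2$. It gives the upper bound, because
\[
m\log(2X+T/2)\le m\log(2X)+\frac{mT}{4X}\le m\log(2X)+T .
\]

For the lower bound, first apply Lemma \ref{lem:hide} to $f=M\max_{i\le K}v_i^\top z$. The point $-\frac{\lambda M}K\sum_iv_i$ shows that $F(0)\le-\lambda M^2/(2K)$. A method with fewer than $K$ calls returns $p$ with $f(p)\ge0$, and so it fails if $K<T/2$. Hence $\mathcal N\ge T/2-1$.

Next take $n=m$ and $f=h$ from Lemma \ref{lem:cube} with $\nu=M$, counting the output $p$ as the last query. Each query can be answered from the part of $h$ already determined. Since $\min_SF=0$, a method with fewer than $mJ$ calls fails whenever $40^J<X/\sqrt m$. As $X/\sqrt m\ge\sqrt X$, for large $C$ this bounds $\mathcal N$ below by a positive multiple of $m\log X$. The two lower bounds together prove (a).

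(b) Put $Y=LD^2/\varepsilon\ge Cm^4$. The upper bound is Theorem \ref{thm:main} with $M=0$ and $\Omega=LD^2$.

For the term in $m$, take $n=m$, use Lemma \ref{lem:cube} with $\nu=L\eta/2$, and let $f$ be the MYR of $h$ with parameter $1/L$. Then $\nabla f$ is $L$-Lipschitz, $\min_SF=0$, and $f\le2\nu D\le LD^2$ on $S$. The proximal point defining $f(z)$ lies within $\nu/L=\eta/2$ of $z$. Hence $f(z_k)$ and $\nabla f(z_k)$ are determined by $z_1,\dots,z_k$, and
\[
f(z_k)\ge8\nu Dm^{-1/2}40^{-J}=LD^2m^{-2}160^{-J}.
\]
A method with fewer than $mJ$ calls therefore fails whenever $160^J<Y/m^2$. As $Y/m^2\ge\sqrt Y$, $\mathcal N$ is at least a positive multiple of $m\log Y$.

For the other term, consider a method with $N$ calls and take $n$ large. Let $\varrho\in(0,1)$ solve $\lambda L(1-\varrho)^2=4\varrho$. Then $\log(1/\varrho)\le\varrho^{-1/2}-\varrho^{1/2}=2/\sqrt{\lambda L}$. For $r>0$ and orthonormal $v_1,\dots,v_{N+1}\perp V$, let
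\[
f(z)=\frac L8\Big[\sum_{i=1}^N(v_i^\top z-v_{i+1}^\top z)^2+(1-\varrho)(v_{N+1}^\top z)^2\Big]-\frac{L(1-\varrho)r}{4\varrho}\,v_1^\top z .
\]
This function is convex, has $L$-Lipschitz gradient and vanishes on $V$. Choose $v_t$ after the $t$-th query, orthogonal to the first $t$ queries, with $p$ counted as query $N+1$. This is consistent because the $t$-th answer involves only $v_1,\dots,v_t$.

The gradient of $\psi(y)=f(y)+\norm y^2/(2\lambda)$ vanishes at $y^*=r\sum_i\varrho^{i-1}v_i$. Hence, on $S$,
\[
F=\psi(y^*)=-\frac{L(1-\varrho)r^2}{8\varrho}.
\]
Choose $r$ so that this value is $-LD^2$. Let $y$ be the projection of $p$ onto $V^\perp$. Since $v_{N+1}^\top y=0$, the error in \eqref{search} is at least
\[
\psi(y)-\psi(y^*)\ge\frac L8(1-\varrho)(v_{N+1}^\top y^*)^2=LD^2\varrho^{2N+1}.
\]
Thus $2\mathcal N+1\ge\frac12\sqrt{\lambda L}\log Y$, which completes the proof.
\end{proof}

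Our last result shows that sharing information between proximal subproblems does not, in general, produce the same saving.

\begin{proposition}\label{prop:trial}
Let $d$ be a unit vector, $D\ge\lambda M$, $\varepsilon\le\lambda M^2/9$, and let $J\ge1$ be an integer with $J^2\le MD/(36\varepsilon)$. For large $n$, a deterministic method that returns $\varepsilon$-proximal points at $x_j=(jD/J)d$, $j=1,\dots,J$, for every $M$-Lipschitz convex function needs at least $J\lambda M^2/(18\varepsilon)$ calls.
\end{proposition}

\begin{proof}
Put $K=\lfloor\lambda M^2/(9\varepsilon)\rfloor\ge\lambda M^2/(18\varepsilon)$ and $r=(D-\frac12\lambda M)/J\ge D/(2J)$. Let $\ell_j$ be the tangent to the parabola $t\mapsto Mt^2/(4Jr)$ at $t_j=jr$. Its slope is $jM/(2J)$, so $t_j$ minimizes $\ell_j(t)+(t-jD/J)^2/(2\lambda)$. Call this minimum $\omega_j$. For $i\ne j$,
\begin{equation}\label{sep}
\ell_j(t_j)-\ell_i(t_j)\ge\frac{Mr}{4J}\ge\frac{MD}{8J^2}\ge\frac92\varepsilon\ge\frac{\lambda M^2}{4K}.
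\end{equation}
For orthonormal vectors $v_{ji}\perp d$, consider the $M$-Lipschitz function
\[
f(z)=\max_{j\le J,\ i\le K}\Big\{\ell_j(d^\top z)+\frac M2v_{ji}^\top z\Big\}.
\]
By \eqref{sep}, its value at $t_jd-\frac{\lambda M}{2K}\sum_iv_{ji}$ is $\ell_j(t_j)-\lambda M^2/(4K)$. Therefore
\[
F(x_j)\le\omega_j-\frac{\lambda M^2}{8K}<\omega_j-\varepsilon .
\]
If the method makes fewer than $JK$ calls, Lemma \ref{lem:hide} makes some $v_{ji}$ orthogonal to the point $p_j$ returned for $x_j$. Then $f(p_j)+\norm{p_j-x_j}^2/(2\lambda)\ge\omega_j$, so $p_j$ is not an $\varepsilon$-proximal point.
\end{proof}

\begin{remark}
The lower bounds are proved for deterministic methods. We do not know whether the optimal count \eqref{main} can be attained with the storage of Theorem \ref{thm:lm}.
\end{remark}

\end{document}
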